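# The effect of the subdiagonal in the preconditioned SOR iterative method for L-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the SOR method with $0<w\le 1$ can gain when the subdiagonal of the coefficient matrix is added to the upper bidiagonal preconditioner. Let $\lambda$ and $\lambda'$ be the spectral radii before and after this change, for a nonsingular M-matrix of order $n\ge3$. If all damping parameters are at least 1, then $\lambda'\le\lambda$, and for the Gauss-Seidel method on irreducible matrices we characterize equality. For the undamped preconditioners we prove $1-\lambda'\le\sqrt{c(1-\lambda)}+O(1-\lambda)$, with an explicit $c$ that is best possible for every $w$ and every $n\ge6$. For the undamped Gauss-Seidel method, $c=\lfloor n/3\rfloor$ in general and $c=2$ for symmetric matrices, while tridiagonal matrices satisfy the sharp bound $\lambda'\ge\lambda^2$.

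**Key-Words:** Tridiagonal preconditioner; L-matrix; M-matrix; SOR method; Gauss-Seidel method; Spectral radius

## 1 Introduction

Consider a linear system
$$A\mathbf x=\mathbf b,\qquad A=I-B\in R^{n\times n},\quad n\ge3,$$
where $B=(b_{ij})\ge0$ has zero diagonal. Given a preconditioner $P$, write $PA=\bar D-\bar L-\bar U$ with $\bar D$ diagonal, $\bar L$ strictly lower triangular and $\bar U$ strictly upper triangular. The preconditioned SOR method has the iteration matrix
$$(\bar D-w\bar L)^{-1}[(1-w)\bar D+w\bar U].\tag{1}$$
Throughout, $0<w\le1$. The choice $w=1$ is the Gauss-Seidel method.

Let $S$ and $K$ be the first superdiagonal and subdiagonal parts of $B$. Gunawardena, Jain and Snyder [1] introduced the preconditioner $I+S$, and versions with parameters were studied in [2, 3]. For damping parameters $\alpha_i,\beta_i\ge1$, let $\bar S$ have the entries $b_{i,i+1}/\alpha_i$ and let $\bar K$ have the entries $b_{i+1,i}/\beta_i$. Put
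$$P=I+\bar S,\qquad P'=I+\bar S+\bar K,$$
and denote the spectral radius of (1) by $\lambda$ for $P$ and by $\lambda'$ for $P'$. We call $P$ and $P'$ *undamped* if all $\alpha_i=\beta_i=1$.

Wu, Li and Huang [4] compared $P$ with the unpreconditioned method. They also tested $P'$, which they attribute to Darvishi and Azimbeigi [5]. Their Tables 17–20 list the same Gauss-Seidel spectral radii for $P$ and $P'$, so they prefer the sparser $P$. This raises a question: *when is the subdiagonal really useless, and how much can it gain when it is not?*

The most general comparison theorems we know are those of Song [6]. They cover both preconditioners and show, in particular, that neither slows the method on a nonsingular M-matrix. These are qualitative comparisons with the unpreconditioned method, so they neither order $\lambda$ and $\lambda'$ nor bound one by the other. We know of no earlier answer to the question.

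We show that, for nonsingular M-matrices, the subdiagonal never does harm, and we find the cases of equality for $w=1$ and irreducible $A$. Our main result concerns the undamped case. There the subdiagonal can raise the gap $1-\lambda$ to the order of its square root, but no further, and we obtain the best constant for $n\ge6$.

The proofs count weighted walks. Walk expansions of splitting methods occur in [7]. The convexity we use goes back to Kingman [8], and separate weights on the two triangular parts of a symmetric matrix were used by Varga [9].

## 2 Preliminaries

Inequalities between matrices are entrywise, and $\rho(\cdot)$ is the spectral radius. A Z-matrix has nonpositive off-diagonal entries. It is an L-matrix if its diagonal is positive, and a nonsingular M-matrix if it has a nonnegative inverse.

**Lemma 1** [10, 11]

(i) Let $C=M-N$ with $M^{-1}\ge0$ and $N\ge0$. Then $r=\rho(M^{-1}N)<1$ if and only if $C$ has a nonnegative inverse. In that case $r/(1-r)=\rho(C^{-1}N)$.

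(ii) A Z-matrix $C$ is a nonsingular M-matrix if and only if $Cz>0$ for some $z>0$, and if and only if its principal minors are positive. If a principal submatrix is a nonsingular M-matrix, then $C$ is one exactly when the corresponding Schur complement is one.

For $0\le X\le B$ we have
$$(I+X)A=I-[(B-X)+XB],\tag{2}$$
so $PA$ and $P'A$ are Z-matrices. We assume that $P'A$, and hence $PA$, has a positive diagonal. Then the matrix (1) is at least $(1-w)I$, so $\lambda,\lambda'\ge1-w$. If $A$ is a nonsingular M-matrix, Lemma 1 shows that the assumption holds and that $\lambda,\lambda'<1$.

**Definition 1** Put $J=\bar S+\bar K$ and $F=B-J$. On the vertices $1,\dots,n$, draw a *marked* arc $i\to j$ of weight $J_{ij}$ and a *plain* arc of weight $F_{ij}$, omitting arcs of weight zero. Marked arcs $i\to i+1$ are written $u$, and marked arcs $i\to i-1$ are written $d$. The weight $b(\gamma)$ of a finite walk $\gamma$ is the product of its arc weights. A real function $f$ on walks is *summable* if
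$$\sum_\gamma b(\gamma)e^{f(\gamma)}<\infty .$$

A function bounded above by a summable function plus a constant is summable. By convexity of the exponential, so is a convex combination of summable functions.

**Definition 2** Cut a walk into *blocks* from left to right in two ways.

- For $P$, a block is either a $u$ together with the next arc, or a single arc other than $u$.
- For $P'$, a block is either a marked arc together with the next arc, or a single plain arc.

An unfinished last block is ignored. A block is a *rise*, a *fall* or a *loop* according as it ends above, below or at its initial vertex. For $P$, let $N_+$ and $N_-$ count the rises and the falls, and put $N=N_++N_-$. For $P'$ we write $N'_+,N'_-,N'$.

For $\mu>1-w$ set
$$x=\frac{w\mu}{\mu-1+w},\qquad y=\frac{w}{\mu-1+w},\qquad s=\ln x,\qquad t=\ln y.\tag{3}$$
Then $0\le s\le t$ if $\mu\le1$, and $t\le s\le0$ if $\mu\ge1$. Define
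$$f_\mu=sN_-+tN_+=sN+(t-s)N_+,\qquad f'_\mu=sN'+(t-s)N'_+ .$$

**Lemma 2** Let $\mu>1-w$ and $Q_\mu=I-\bar D+x\bar L+y\bar U$. The following are equivalent: $\lambda<\mu$; $\rho(Q_\mu)<1$; $f_\mu$ is summable. The same holds for $\lambda'$, $f'_\mu$ and the matrix $Q'_\mu$ formed from $P'A$.

**Proof:** By (2), $Q_\mu\ge0$. Moreover,
$$\mu(\bar D-w\bar L)-[(1-w)\bar D+w\bar U]=(\mu-1+w)(I-Q_\mu).$$
Applying Lemma 1(i) to both sides gives the first equivalence.

By (2), the $(i,j)$ entry of $I-PA$ is the total weight of the blocks from $i$ to $j$. Hence the sum of the entries of $\sum_k Q_\mu^k$ is the sum of $b(\gamma)e^{f_\mu(\gamma)}$ over walks with no unfinished block. Including the other walks changes this sum by a bounded factor. The proof for $P'$ is identical. □

## 3 Comparison of the two preconditioned SOR methods

A *gaining word* is a walk of one of the following two forms:

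- $d$ followed by a plain arc $i\to i+1$;
- $du^{2j}$, with $j\ge1$, followed by an arc other than $u$.

The matrix of total weights of the gaining words is
$$W=\bar K(S-\bar S)+\bar K\bar S^2(I-\bar S^2)^{-1}(B-\bar S)\ge0 .$$

**Lemma 3** Every walk satisfies $N'_+\le N_+$ and $N'\le N$. If neither cutting leaves an unfinished block, then $N'_+<N_+$ exactly when the walk contains a gaining word that starts at the beginning of a $P'$-block.

**Proof:** Read the walk arc by arc. Let the state record the pending first arc for $P$ and for $P'$, with $0$ meaning none. An arc that changes the vertex by at least 2 has the same effect on both sets of counts and leads to state $00$. For the other arcs, the table gives the new state and the change in $(N_+-N'_+,\,N-N')$.

| state | $u$ | $d$ | plain $i\to i+1$ | plain $i\to i-1$ |
|---|---|---|---|---|
| $00$ | $uu$; (0,0) | $0d$; (0,1) | $00$; (0,0) | $00$; (0,0) |
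| $uu$ | $00$; (0,0) | $00$; (0,0) | $00$; (0,0) | $00$; (0,0) |
| $0d$ | $u0$; (0,0) | $00$; (0,0) | $00$; (1,1) | $00$; (0,0) |
| $u0$ | $0u$; (1,1) | $0d$; (0,0) | $00$; (0,0) | $00$; (0,−1) |
| $0u$ | $u0$; (−1,−1) | $00$; (0,1) | $00$; (0,0) | $00$; (0,1) |

The change accumulated since the last visit to $00$ is $(0,0)$ in state $uu$, is $(0,1)$ in states $0d$ and $u0$, and is $(1,2)$ in state $0u$. It is still nonnegative on each return to $00$. This proves the inequalities.

On such a return, the first component is positive precisely when we come from $0d$ by a plain arc $i\to i+1$, or when we come from $0u$. State $0d$ means that a $d$ has just opened a $P'$-block. State $0u$ arises exactly when such a $d$ has been followed by $u^{2j}$ with $j\ge1$. □

**Theorem 1** Let $\alpha_i,\beta_i\ge1$, and let $A$ and $P'A$ be L-matrices. Then

(1) $\lambda'\le\lambda$ if $\lambda<1$;

(2) $\lambda'=1$ if $\lambda=1$;

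(3) $\lambda'\ge\lambda$ if $\lambda>1$.

**Proof:** By Lemma 3, $f'_\mu\le f_\mu$ for $\mu\le1$ and $f'_\mu\ge f_\mu$ for $\mu\ge1$. If $\lambda<\mu\le1$, Lemma 2 gives $\lambda'<\mu$. If $\lambda\ge1$, then $f_\lambda$ is not summable, so neither is $f'_\lambda$, and $\lambda'\ge\lambda$.

Finally let $\lambda=1$. For $\mu>1$, the summable function $f_\mu$ is at least $t$ times the length of the walk, so $\rho(yB)<1$. Letting $\mu\downarrow1$ gives $\rho(B)\le1$. Thus $A$ is the limit of the nonsingular M-matrices $I-\theta B$ as $\theta\uparrow1$, and $\lambda'\le1$ by continuity. □

**Theorem 2** Let $w=1$ and $\alpha_i,\beta_i\ge1$, and let $A$ be an irreducible nonsingular M-matrix.

(1) If $F\ne0$, then $\lambda'=\lambda$ if and only if $FJ^{2k}W=0$ for $k=0,\dots,n-1$.

(2) If $F=0$, then $\lambda'=\lambda$ if and only if $n=3$.

**Proof:** (1) Fix a plain arc $\xi$, ending at $k_0$. An *excursion* is a walk from $k_0$ that ends with $\xi$ and does not use $\xi$ earlier. It finishes in state $00$, so $N_+$ and $N'_+$ add when excursions are concatenated. For $y\ge1$, let $\Phi(y)$ and $\Phi'(y)$ be the sums of $b(\gamma)y^{N_+}$ and of $b(\gamma)y^{N'_+}$ over excursions. We claim that
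$$\begin{aligned}&\lambda<1/y\iff\Phi(y)<1,\\ &\lambda'<1/y\ \Longrightarrow\ \Phi'(y)<1,\ \text{ with the converse if }\Phi(y)<\infty.\end{aligned}\tag{4}$$
The forward implications follow from Lemma 2 by summing over concatenations of excursions.

For the converses, note that $N_+$ is the number of plain upward arcs plus $\sum\lfloor r/2\rfloor$ over the maximal runs $u^r$. So $N_+$ cannot decrease when a walk is extended at either end. Using shortest paths, any walk avoiding $\xi$ extends to an excursion by a prefix and a suffix that depend only on its endpoints. If $\Phi(y)<\infty$, the sum of $b(\gamma)y^{N_+}$ over walks avoiding $\xi$ is therefore finite. By Lemma 3, so is the sum with $N'_+$. Every other walk consists of a walk avoiding $\xi$, the arc $\xi$, some excursions, and a walk avoiding $\xi$. A geometric series now proves (4).

If $N_+=N'_+$ on all excursions, then $\Phi=\Phi'$. By (4), $\lambda\le\lambda'$, and Theorem 1 gives equality.

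Otherwise $\Phi$ is unbounded, so $\lambda>0$ by (4). Monotone convergence gives $\Phi(1/\lambda)\le1$. Since $1/\lambda>1$, we obtain $\Phi'(1/\lambda)<1$, and hence $\lambda'<\lambda$.

By irreducibility, every walk lies in a concatenation of excursions. Lemma 3 thus shows that the second case occurs exactly when some walk consists of a plain arc, an even number of marked arcs and a gaining word. This means that $FJ^{2k}W\ne0$ for some $k$. The Cayley–Hamilton theorem allows us to take $k<n$.

(2) Here $A$ is tridiagonal and the preconditioners are undamped. For $n=3$, direct calculation gives
$$\lambda=\lambda'=\frac{b_{12}b_{21}b_{23}b_{32}}{(1-b_{12}b_{21})(1-b_{23}b_{32})}.$$
For $n\ge4$, take $k_0\in\{2,3\}$ and let $\xi$ be the arc $k_0+1\to k_0$. Excursions have even length and end with $d$, so they again finish in state $00$. The excursion $duud$ has $N'_+<N_+$. As above, the sum of $b(\gamma)\lambda^{-N'_+}$ over walks from $k_0$ is finite. Every vertex is reached from 2 or 3 in an even number of steps. Hence $f'_\lambda$ is summable and $\lambda'<\lambda$. □

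**Corollary 1** Let $w=1$, $n\ge4$ and $\alpha_i,\beta_i\ge1$. If $A$ is a nonsingular M-matrix with $b_{i,i+1}b_{i+1,i}\ne0$ for all $i$, then $\lambda'<\lambda$.

Indeed, from any vertex an even number of marked arcs leads to 2 or 3, where the gaining word $duud$ starts.

We now estimate the size of the gain. **In Lemmas 4–6, $A$ is a nonsingular M-matrix and the preconditioners are undamped.** Put $p_k=b_{k,k+1}b_{k+1,k}$, with $p_0=p_n=0$, and
$$\kappa_k=\frac{p_{k-1}p_k}{1-p_{k-1}-p_k},\qquad \kappa=\max_k\kappa_k .$$
The denominators are the diagonal entries of $P'A$, so they are positive. Call $k$ a *trap* if $\kappa_k>1$.

**Lemma 4** (i) Distinct traps differ by at least 3, and there are at most $\lfloor n/3\rfloor$ traps.

(ii) If $\lambda'<\mu\le1$, then $(xy-1)\kappa<1$.

**Proof:** (i) Traps lie in $\{2,\dots,n-1\}$, so it suffices to prove the separation. The Z-matrix $I-S-K\ge A$ is a nonsingular M-matrix. Let $\Delta>0$ be its principal minor on $k-1,\dots,k+2$. Then
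$$(1-p_{k-1}-p_k)(1-p_k-p_{k+1})=(1-p_k)\Delta+p_{k-1}p_kp_{k+1}.$$
Hence $\kappa_k\kappa_{k+1}\le p_k<1$, and traps are not adjacent.

At a trap $k$, the numbers $p_k/(1-p_{k-1})$ and $p_{k-1}/(1-p_k)$ are below 1 and have product $\kappa_k/(1+\kappa_k)>1/2$. So both exceed $1/2$. Positivity of the minor on $k-1,\dots,k+3$ says that
$$\frac{p_k}{1-p_{k-1}}+\frac{p_{k+1}}{1-p_{k+2}}<1 .$$
Thus $k$ and $k+2$ are not both traps.

(ii) For $1<k<n$, the principal submatrix of $Q'_\mu$ on $\{k-1,k+1\}$ is at least
$$\begin{bmatrix}p_{k-1}&y\,b_{k-1,k}b_{k,k+1}\\ x\,b_{k+1,k}b_{k,k-1}&p_k\end{bmatrix}.$$
By Lemma 2 this matrix has spectral radius below 1. Hence $(1-p_{k-1})(1-p_k)>xy\,p_{k-1}p_k$, that is, $(xy-1)\kappa_k<1$. □

Call the rises and falls for $P'$ *moves*. They separate a walk into $N'+1$ *stays*. A stay at $k$ is a possibly empty word in the two loops $du$ and $ud$, whose weights are $p_{k-1}$ and $p_k$. Let $V$ be the number of stays at traps.

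**Lemma 5** Let $1-w<\mu\le1$ and $\eta=x^2y-1$, and suppose that $\eta<1$ and $\eta\kappa<1$. Put $g=-\ln(1-\eta\kappa)$ and $g_0=-\ln(1-\eta)$. If $gV+(5t+g_0)N'$ is summable, then $\lambda<\mu$.

**Proof:** Charge each $P$-block to its last arc, and consider one stay. After $du$, a $u$ is pending for $P$. After $ud$, nothing is pending. Only two events contribute to $f_\mu$:

- $du$ read with nothing pending gives one fall;
- $ud$ read with $u$ pending gives one rise and one fall.

If the stay contains $E_0$ changes from the loop $du$ to the loop $ud$, each event occurs at most $E_0+1$ times. A move, or a final unfinished $P'$-block, contributes at most $2t$. Let $E$ be the total number of these changes in the walk. Since $s\le t$,
$$f_\mu\le(t+2s)E+5t(N'+1),\qquad e^{t+2s}=1+\eta .$$

Now sum the weights of all possible stays at $k$, each multiplied by $(1+\eta)^{E_0}$. Expanding this power selects some of the changes. They do not overlap, so each selected change acts as a third letter of weight $\eta p_{k-1}p_k$. The sum is therefore
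$$\frac1{1-p_{k-1}-p_k-\eta p_{k-1}p_k}=\frac1{1-p_{k-1}-p_k}\cdot\frac1{1-\eta\kappa_k}.$$
The first factor is the total weight of the stays at $k$. The second is at most $e^g$ at a trap and at most $e^{g_0}$ elsewhere.

Fix the initial vertex, the moves and the unfinished block, and sum over the stays first. This gives
$$\sum_\gamma b(\gamma)e^{f_\mu}\le\sum_\gamma b(\gamma)e^{gV+(5t+g_0)(N'+1)}<\infty ,$$
and Lemma 2 applies. □

**Lemma 6** Let $m=\lfloor n/3\rfloor$, or let $A$ be symmetric and $m=2$. If $\lambda'<\mu\le1$ and $v=s+(t-s)/m$, then $vV$ and $vN'/6$ are summable.

**Proof:** By Lemma 2, $f'_\mu$ is summable.

First let $m=\lfloor n/3\rfloor$. The rises divide the stays into $N'_++1$ groups, and the vertices decrease strictly within each group. By Lemma 4(i),
$$V\le m(N'_++1),\qquad V\le N'+1\le n(N'_++1)\le6m(N'_++1).$$
So $vV$ and $vN'/6$ are both at most $f'_\mu+t$.

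Now let $A$ be symmetric and $v=(s+t)/2$. The reversed walk $\gamma^*$ has the same weight as $\gamma$. Hence
$$h(\gamma)=\tfrac12\,[f'_\mu(\gamma)+f'_\mu(\gamma^*)]$$
is summable. In each of the two walks, charge every $P'$-block to its last arc.

At any moment, the current vertex is within distance 1 of the end of the last completed block (or of the initial vertex, if there is none). So a segment that ascends by at least 3 in total is charged with a rise. Likewise, one that descends by at least 3 is charged with a fall.

Consider the segment between the beginnings of two successive stays at traps. If the two traps coincide, the segment contains both a rise and a fall of $\gamma$. Otherwise they differ by at least 3, so the segment carries a rise of one of $\gamma,\gamma^*$ and a fall of the other. These segments share no arcs, and therefore $h\ge v(V-1)$.

A segment spanning three successive moves either contains a rise of $\gamma$, or descends by at least 3 and carries a rise of $\gamma^*$. Thus $h\ge\frac t2\lfloor N'/3\rfloor\ge vN'/6-t$. □

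**Theorem 3** Let $A$ be a nonsingular M-matrix and let $P,P'$ be undamped. Let $m=\lfloor n/3\rfloor$, or let $A$ be symmetric and $m=2$. Put
$$\sigma=1-w+\frac wm,\qquad c=\frac{w(3-2w)}{(2-w)\sigma}.$$
Then
$$(2-w)\,\kappa\,(1-\lambda')\le w,\tag{5}$$
$$\sigma(1-\lambda')\le[(3-2w)\kappa+60](1-\lambda),\tag{6}$$
and consequently
$$1-\lambda\ \le\ 1-\lambda'\ \le\ \sqrt{c(1-\lambda)}+\frac{60}{\sigma}(1-\lambda).\tag{7}$$

**Proof:** Write $\varepsilon=(1-\lambda)/w$ and $\varepsilon'=(1-\lambda')/w$. By Theorem 1, $0<\varepsilon\le\varepsilon'\le1$. For $0<\delta<\varepsilon'$, let $x',y',v'$ be the values of $x,y,v$ at $\mu=1-w\delta$. Then
$$y'=\frac1{1-\delta},\qquad x'=\frac{1-w\delta}{1-\delta},\qquad x'y'-1\ge(2-w)\delta .$$
Lemma 4(ii) gives (5) as $\delta\uparrow\varepsilon'$. In particular $\kappa\varepsilon\le1$.

Since $\sigma\varepsilon'\le1$, inequality (6) is trivial for $\varepsilon\ge1/60$. Let $\varepsilon<1/60$, and take $x,y,t,\eta$ at $\mu=\lambda$. We claim that
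$$\sigma\varepsilon'\le\eta(\kappa+6)+30\varepsilon.\tag{8}$$
We may assume that $\eta(\kappa+6)<1$. By Lemma 5, $gV+(5t+g_0)N'$ is not summable. By Lemma 6, it is therefore not bounded above by a convex combination of $v'V$ and $v'N'/6$. This forces $v'<g+30t+6g_0$, so
$$e^{-v'}>(1-\eta\kappa)(1-\varepsilon)^{30}(1-\eta)^6\ge1-\eta(\kappa+6)-30\varepsilon .$$
On the other hand, the arithmetic-geometric mean inequality gives
$$e^{-v'}\le\frac1{my'}+\Big(1-\frac1m\Big)\frac1{x'}\le1-\sigma\delta .$$
Letting $\delta\uparrow\varepsilon'$ proves (8).

With $\zeta=\varepsilon/(1-\varepsilon)<1/59$ we have
$$\eta=(1+(1-w)\zeta)^2(1+\zeta)-1\le(3-2w)\zeta+3\zeta^2+\zeta^3\le(3-2w)\varepsilon+7\varepsilon^2 .$$
As $\kappa\varepsilon\le1$, the right side of (8) is at most $[(3-2w)\kappa+7+18+1+30]\,\varepsilon$. This proves (6).

Finally, multiply (6) by $(1-\lambda')/\sigma$ and use (5):
$$(1-\lambda')^2\le c(1-\lambda)+\frac{60}\sigma(1-\lambda)(1-\lambda').$$
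Solving this quadratic inequality gives (7). □

**Theorem 4** Fix $n\ge6$ and $0<w\le1$, and let $P,P'$ be undamped. There are nonsingular M-matrices of order $n$ along which
$$\lambda\to1,\qquad \frac{(1-\lambda')^2}{1-\lambda}\to c,$$
where $m=\lfloor n/3\rfloor$. There are also symmetric ones for which this holds with $m=2$. Thus $c$ is best possible in both cases of Theorem 3.

**Proof:** Call the vertices $k_j=3j-1$, $1\le j\le m$, *centers*. For $a,\theta>0$ set
$$b_{k_j,k_j\pm1}=b_{k_j\pm1,k_j}=\sqrt a,\qquad b_{k_{j+1},k_j}=\theta\ \ (j<m),\qquad b_{k_1,k_m}=\theta,$$
and let all other entries of $B$ vanish. For $m=2$ the matrix is symmetric. Taking the Schur complement on the centers shows that $A$ is a nonsingular M-matrix if $2a+\theta<1$.

Let $C$ be the cyclic matrix of order $m$ with $C_{j+1,j}=x$ and $C_{1m}=y$, so that $\rho(C)=e^v$. Every $P'$-block that starts at a center ends at a center. After a permutation, $Q'_\mu$ is therefore block triangular. Its nonzero diagonal blocks are $2aI+\theta C$ on the centers and $a\begin{bmatrix}1&y\\x&1\end{bmatrix}$ on each pair $k_j\pm1$. Hence
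$$\rho(Q'_\mu)=\max\{2a+\theta e^v,\ a(1+\sqrt{xy})\}.$$

Given $0<\varepsilon'<1$, take $x',y',v'$ at $\mu=1-w\varepsilon'$ and choose
$$a=\frac1{1+\sqrt{x'y'}},\qquad\theta=(1-2a)e^{-v'}.$$
Then $2a+\theta<1$. Also $\rho(Q'_\mu)$ equals 1 at this $\mu$ and is smaller for larger $\mu$. By Lemma 2, $\lambda'=1-w\varepsilon'$.

For $P$, the principal submatrix of $I-Q_\mu$ off the centers is triangular with positive diagonal. Its Schur complement is
$$\Big(1-a-\frac{x^2ya^2}{1-a}\Big)I-\theta\Big(1+\frac{xa}{1-a}\Big)C .$$
Since $a^2/(1-2a)=1/(x'y'-1)$, Lemmas 1 and 2 show that $\lambda<\mu$ exactly when
$$\frac{x^2y-1}{x'y'-1}+e^{v-v'}[1+(x-1)a]<1.\tag{9}$$
We have $\lambda\ge\lambda'>1-w$, so by continuity (9) becomes an equality at $\mu=\lambda$.

Write $\lambda=1-w\varepsilon$, where $0<\varepsilon\le\varepsilon'$. As $\varepsilon'\to0$, this equality reads
$$\frac{(3-2w)\varepsilon}{(2-w)\varepsilon'}\,(1+O(\varepsilon'))=\sigma\varepsilon'+O(\varepsilon+\varepsilon'^2).$$
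It gives first $\varepsilon=O(\varepsilon'^2)$, and then $w\varepsilon'^2/\varepsilon\to c$. □

Taking $w=1$ gives the result for the Gauss-Seidel method.

**Corollary 2** Let $w=1$, let $A$ be a nonsingular M-matrix and let $P,P'$ be undamped. Then
$$1-\lambda'\le\sqrt{m(1-\lambda)}+60\,m\,(1-\lambda)$$
with $m=\lfloor n/3\rfloor$, and with $m=2$ if $A$ is symmetric. For $n\ge6$, the constant under the square root cannot be lowered in either case.

**Remark 1** By continuity, the matrices of Theorem 4 can be perturbed so that all off-diagonal entries are negative. They then satisfy the hypotheses of [4]. A positive diagonal similarity changes none of $\lambda,\lambda',\kappa$, so the symmetric case also covers a symmetric M-matrix whose rows have been divided by its diagonal entries. The constant 60 has not been optimized.

For tridiagonal matrices the possible gain is much smaller.

**Theorem 5** Let $w=1$, let $A$ be a tridiagonal nonsingular M-matrix and let $P,P'$ be undamped. Then $\lambda^2\le\lambda'\le\lambda$. The exponent 2 cannot be lowered, even for $n=6$.

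**Proof:** All arcs are marked, so $N'_+$ counts the pairs $uu$ that start at odd positions of the walk. Let $N''_+$ count those that start at even positions. Then $N_+\le N'_++N''_+$.

If $\lambda'<\mu\le1$, then $tN'_+$ is summable. Removing the first arc shows that $tN''_+$ is summable too. By convexity so is $\frac t2N_+$, which means that $\lambda<\sqrt\mu$. Together with Theorem 1, this proves the inequalities.

For sharpness, let $B_0$ be the transition matrix of the random walk on a path with edge weights $1,1,\theta,1,1$. Let $\pi$ be its stationary distribution and $S_0$ its superdiagonal part, and put $B=(1-\delta)B_0$. Both preconditioned matrices have strictly upper part $-S^2$. By Lemma 1(i),
$$\frac\lambda{1-\lambda}=\rho(A^{-1}P^{-1}S^2),\qquad\frac{\lambda'}{1-\lambda'}=\rho((I-B^2)^{-1}S^2).$$
As $\delta\to0$, we have $\delta A^{-1}\to\mathbf 1\pi^T$. The $(i,j)$ entry of $\delta(I-B^2)^{-1}$ tends to $\pi_j$ if $i-j$ is even, and to 0 otherwise. Hence
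$$\frac\delta{1-\lambda}\to\pi^T(I+S_0)^{-1}S_0^2\mathbf 1,\qquad\frac\delta{1-\lambda'}\to\max_{r=0,1}\sum_{j\equiv r\ (\mathrm{mod}\ 2)}\pi_j(S_0^2\mathbf 1)_j .$$
As $\theta\to0$, we have $\pi\to\frac18(1,2,1,1,2,1)^T$, $S_0^2\mathbf 1\to\frac12(1,0,0,1,0,0)^T$ and $S_0^3\to0$. The two limits therefore tend to $1/8$ and $1/16$, and $\ln\lambda'/\ln\lambda$ comes arbitrarily close to 2. □

**Remark 2** Theorems 3 and 5 do not extend to arbitrary damping. Take $n=3$, $w=1$, and a tridiagonal $B$ with four entries $\sqrt a$, where $0<a<1/2$. Let $\alpha_1=\alpha_2=\beta_1=1$. Then $\lambda=a^2/(1-a)^2$ can be arbitrarily close to 1. As $\beta_2\to\infty$,
$$P'A\to\begin{bmatrix}1-a&0&-a\\0&1-2a&0\\0&-\sqrt a&1\end{bmatrix}.$$
The Gauss-Seidel matrix of this limit is nilpotent, so $\lambda'\to0$. For $\beta_2=1$, in contrast, $\lambda'=\lambda$.

## 4 Numerical example

Take the symmetric matrix of Theorem 4 with $n=6$ and $w=1$:
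$$A=\begin{bmatrix}1&-q&0&0&0&0\\-q&1&-q&0&-\theta&0\\0&-q&1&0&0&0\\0&0&0&1&-q&0\\0&-\theta&0&-q&1&-q\\0&0&0&0&-q&1\end{bmatrix},$$
where $0<\delta<1$, $q^2=\sqrt{1-\delta}/(1+\sqrt{1-\delta})$ and $\theta=(1-2q^2)\sqrt{1-\delta}$. Equality in (9) can be solved in closed form, and
$$\lambda'=1-\delta,\qquad\lambda=\tfrac14(1-\delta)\big(\delta+\sqrt{4+\delta^2}\big)^2 .$$
Table 1 evaluates these formulas.

| $1-\lambda'$ | $1-\lambda$ | $(1-\lambda')/(1-\lambda)$ | $(1-\lambda')/\sqrt{2(1-\lambda)}$ |
|---|---|---|---|
| $10^{-1}$ | $5.388\times10^{-3}$ | 18.6 | 0.9634 |
| $10^{-2}$ | $5.038\times10^{-5}$ | 198.5 | 0.9963 |
| $10^{-3}$ | $5.004\times10^{-7}$ | 1998.5 | 0.9996 |

Table 1. Sharpness of Corollary 2 for symmetric matrices

The test matrix of [4] has $b_{i,i+1}=2/n$ and $b_{i+1,i}=1/(n+2)$. It is a nonsingular M-matrix for the orders tested there, as the reported radii are below 1. By Corollary 1, $\lambda'<\lambda$ in every case of Tables 17–20 of [4], so none of the equalities listed there is exact.

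The difference can in fact be seen in that paper's data. For $n=20$ and $\alpha_i=2$, its Table 13 gives $0.8465$ for $P$. Its Tables 18 and 19 give $0.8461$ and $0.8458$ for $P'$, with $\beta_i=2$ and $\beta_i=1$. Those two tables print the same values for $P$, although $P$ does not depend on $\beta_i$.

## 5 Conclusion

For nonsingular M-matrices and $0<w\le1$, adding the subdiagonal to the upper bidiagonal preconditioner never increases the spectral radius. For the Gauss-Seidel method with $n\ge4$, it decreases the radius strictly whenever both codiagonals are free of zeros. In the undamped case, the gap can grow to the order of its square root and no further, with the sharp constant $c$ for $n\ge6$. By (6), a large gain for symmetric matrices in this case requires a large $\kappa$, which can be read off from the two codiagonals before any iteration is performed.
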